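# How Much Can Angles Improve Hyperparameter-Free Regret Bounds?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutkosky and Boahen obtain fast rates for acutely convex losses from a dimension-free regret bound that ignores the angle θ between the gradient and the direction to the comparator. MetaGrad weights each round by d cos²θ in dimension d. We determine, up to logarithmic factors, how far the first bound can be improved by discounting rounds according to their angle.

Our lower bounds hold on the Euclidean unit ball, against an adversary that sees the current prediction, for nondecreasing weights that grow at most quadratically in |cos θ|. If the additive term is at most √T/4, then no weight of smaller order than min(1, d cos²θ) is possible. Moreover, a bounded weight that waives the charge even for exactly orthogonal gradients, which cause no regret, forces an additive term of order √d. We match both bounds on every compact convex domain with a deterministic algorithm that has no hyperparameters but is not computationally efficient. It pays the smaller of the two known charges *separately in every round*.

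## 1 Discounting Rounds by Their Angle

In online convex optimization, a learner repeatedly picks a point $w_t$ in a convex set $W$ and then sees a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Its regret against $u\in W$ satisfies

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le R_T(u):=\sum_{t=1}^T g_t\cdot(w_t-u).$$

Let $W\subset\mathbb R^d$ have diameter $B$, and let $L$ bound the gradient norms. Two guarantees underlie much of the work on combining adversarial robustness with fast stochastic rates:

$$R_T(u)\le\tilde O\Big(\sqrt{\textstyle\sum_t\|g_t\|^2\|w_t-u\|^2}+LB\Big),\tag{1}$$

$$R_T(u)\le\tilde O\Big(\sqrt{\textstyle d\sum_t\big(g_t\cdot(w_t-u)\big)^2}+dLB\Big).\tag{2}$$

Cutkosky and Boahen [1] proved a version of (1) with $L\|g_t\|$ in place of $\|g_t\|^2$. They used it to get polylogarithmic regret under an angle condition called acute convexity. Bound (2) is MetaGrad's [2], and gives fast rates under the Bernstein condition [3].

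Later work improved the running time and the logarithmic factors in (1) [4, 5]. Most recently, Yang et al. [6] combined the two cumulative quadratic forms in a single parameter-free learner. Having both guarantees lets one use the smaller of the two sums. That does not help when some rounds favor (1) and others favor (2).

We ask which dependence on the angle is best possible. Our answer is

$$R_T(u)\le\tilde O\Big(\sqrt{\textstyle\sum_t\min\big\{\|g_t\|^2\|w_t-u\|^2,\ d\,(g_t\cdot(w_t-u))^2\big\}}+\sqrt d\,LB\Big).\tag{3}$$

One algorithm attains (1) and (3) together. Our lower bounds show that these two account for every guarantee in the class of Definition 1 below, in the sense of Corollary 6.

The sum in (3) can be $d$ times smaller than both earlier sums. With unit norms, this happens when $k$ rounds have $g_t$ parallel to $w_t-u$ and $dk$ rounds have it orthogonal.

The closest results involving $\sqrt d$ concern inverse optimization and the cutting-plane game, in which every term of $R_T(u)$ is nonnegative. The optimal regret there is $\Theta(\sqrt d)$ [7, 8]. Sakaue [9] obtains $O(\sqrt d+d^{1/4}\sqrt N)$ when the feedback is corrupted by a total amount $N$, and we claim no novelty for rates of this form. The new feature of (3) is that no round is charged more than its dimension-free price. This gives tight rates, up to logarithms, for two problems in which the learner cannot tell which type of round it is in. One is the contaminated problem of Kamijima and Ito [10].

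Section 2 outlines the arguments. Section 3 proves the lower bounds, and Section 4 gives the algorithm. Sections 5 and 6 treat stochastic losses and examples, and Section 7 lists open problems. The appendix contains the proof of the upper bound.

## 2 Overview of Approach

Throughout, $W$ is compact, convex and known to the learner, and $B>0$. Norms are Euclidean and $\mathbb B$ is the unit ball. We write

$$r_t(u)=g_t\cdot(w_t-u),\qquad D_t(u)=\|g_t\|\|w_t-u\|,\qquad q_t(u)=\min\{D_t(u),\sqrt d\,|r_t(u)|\}.$$

The absolute cosine is $c_t(u)=|r_t(u)|/D_t(u)$, with $0/0=0$. The sums in (1) and (3) are

$$S_T(u)=\sum_tD_t(u)^2,\qquad V_T(u)=\sum_tq_t(u)^2.$$

We set $\Lambda=\ln(3T+1)$. The letter $C$ denotes an absolute constant that may change between lines, and $\tilde O$ hides powers of $\Lambda$ and $\ln(2d)$.

**Definition 1.** An *angle weight* is a nondecreasing function $\phi:[0,1]\to[0,\infty)$ such that $\phi(c)/c^2$ is nonincreasing on $(0,1]$. For $A\ge0$, an algorithm on $W=\mathbb B$ has *guarantee* $(\phi,A)$ at horizon $T$ if

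$$R_T(u)\le\sqrt{\textstyle\sum_tD_t(u)^2\,\phi(c_t(u))}+A$$

for all $u\in\mathbb B$ and all $g_t\in\mathbb B$, where $g_t$ may depend on $w_t$. Both $\phi$ and $A$ may depend on $d$ and $T$.

The conditions on $\phi$ say that the charge for a round is nondecreasing in both $|r_t|$ and $D_t$. Up to logarithms, bounds (1), (2) and (3) are the guarantees $(1,1)$, $(dc^2,d)$ and $(\min(1,dc^2),\sqrt d)$.

For the main lower bound, the adversary keeps about $\sqrt d$ candidate comparators. Each round inflicts constant regret against one candidate and slightly disturbs the others. A fresh dimension lets all the others cancel this disturbance exactly. After about $d$ rounds, some candidate has accumulated regret of order $\sqrt d$, and all its remaining rounds are at right angles.

For the upper bound, the obstacle is that $q_t(u)^2$ is not convex in $u$, so the convex surrogate losses of [2, 5, 6] do not apply. A fixed-point argument reduces the problem to a martingale inequality, which we prove by chaining. The key step approximates every $r_t(u)$ to within about $\delta q_t(u)$ using $\tilde O(\delta^{-2})$ bits in total. It does so by recentering at the learner's own predictions, in the spirit of the momentum term in [1].

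## 3 Lower Bounds

In this section $W=\mathbb B$ and the losses are linear, so $\mathrm{Reg}_T=R_T$. The adversaries respond to arbitrary predictions. They therefore also defeat every realization of a randomized algorithm.

### 3.1 Right Angles Are Not Free

**Theorem 2.** *Let $k\ge1$ be an integer, $d\ge(2k+1)^2$ and $T\ge4k^2$. Against any algorithm, an adversary can choose $g_t\in\mathbb B$, at most $4k^2$ of them nonzero, with the following property. For some $u\in\mathbb B$, we have $r_t(u)\ge1/4$ in exactly $k$ rounds and $r_t(u)=0$ in all other rounds.*

*Proof.* Let $E$ be the span of $e_1,\dots,e_{4k}$, so that $\dim E^\perp\ge4k^2+1$. In each round the adversary selects an index in $\{1,\dots,4k\}$. An index is *finished* once it has been selected $k$ times. While fewer than $2k$ indices are finished, the adversary answers $w_t$ as follows.

1. Take a unit vector $a_t\in E$ such that the projection of $w_t$ onto $E$ is a multiple of $a_t$.
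2. Select an unfinished index $i_t$ with $a_{t,i_t}^2\le1/(2k)$. One exists because more than $2k$ indices are unfinished.
3. Take a unit vector $f_t\in E^\perp$ orthogonal to $w_t,f_1,\dots,f_{t-1}$, and return
$$g_t=\big(f_t-e_{i_t}+a_{t,i_t}a_t\big)/\sqrt2.$$

No index is selected more than $k$ times, so this phase lasts $n\le4k^2$ rounds. In particular, $f_t$ always exists. Afterwards the adversary returns zero.

The vector $e_{i_t}-a_{t,i_t}a_t$ lies in $E$, is orthogonal to $a_t$, and has norm at most one. Hence $\|g_t\|\le1$ and $g_t\cdot w_t=0$. For each index $j$, define

$$u^j=\frac1{\sqrt2}\Big(e_j-\sum_{t\le n:\ i_t\ne j}a_{t,i_t}a_{t,j}f_t\Big).$$

For $t\le n$, direct calculation gives

$$r_t(u^j)=-g_t\cdot u^j=\begin{cases}(1-a_{t,j}^2)/2\ \ge 1/4&\text{if }i_t=j,\\0&\text{otherwise.}\end{cases}$$

It remains to find a finished $j$ with $\|u^j\|\le1$. We have

$$\sum_{j=1}^{4k}\sum_{t\le n}a_{t,i_t}^2a_{t,j}^2=\sum_{t\le n}a_{t,i_t}^2\le\frac n{2k}\le2k.$$

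So the inner sum is at most one for one of the $2k$ finished indices. Since $e_j,f_1,\dots,f_n$ are orthonormal, that index has $\|u^j\|^2\le1$. ∎

The familiar $\sqrt d$ lower bound for cutting planes uses $d$ rounds with cosine about $1/\sqrt d$. There $\sqrt{V_T}$ already accounts for the regret. In Theorem 2, the regret is at least $k/4$ while $\sqrt{V_T}\le2\sqrt k$.

### 3.2 The Smallest Possible Weight

The second construction runs the orthogonal-gradient adversary of Abernethy et al. [11] in many planes.

**Proposition 3.** *Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $T\ge m$. Against any algorithm, an adversary can choose $g_t\in\mathbb B$ so that some $u\in\mathbb B$ has $R_T(u)\ge\sqrt{T/2}$ and $|r_t(u)|\le1/\sqrt m$ for all $t$.*

*Proof.* Fix $m$ mutually orthogonal planes and assign $n=\lfloor T/m\rfloor$ rounds to each. Return zero in any remaining rounds. In a round assigned to plane $i$, return a unit vector in that plane orthogonal to $w_t$. Choose its sign so that its inner product with the sum of that plane's earlier gradients is nonnegative.

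The final sum $G_i$ in plane $i$ then satisfies $\|G_i\|^2\ge n$. Take $u=-m^{-1/2}\sum_iG_i/\|G_i\|$. Then $|r_t(u)|=|g_t\cdot u|\le m^{-1/2}$, and

$$R_T(u)=m^{-1/2}\sum_i\|G_i\|\ge\sqrt{mn}\ge\sqrt{T/2}.\qquad∎$$

**Theorem 4.** *Let $T\ge d\ge9$. If some algorithm has guarantee $(\phi,A)$ with $A\le\sqrt T/4$, then:*

*(a) $\phi(c)\ge\frac1{20}\min(1,dc^2)$ for every $c\in[0,1]$;*

*(b) either $\phi(0)\ge2^{-10}$, or $A+16\phi(1)\ge\sqrt d/80$.*

*Proof.* (a) Use Proposition 3 and put $c_0=1/(2\sqrt m)$. If $c_t\le c_0$, then $D_t^2\phi(c_t)\le4\phi(c_0)$ because $D_t\le2$. Otherwise,

$$D_t^2\phi(c_t)\le r_t^2\,\phi(c_0)/c_0^2\le4\phi(c_0).$$

The guarantee therefore implies $4T\phi(c_0)\ge(\sqrt{T/2}-\sqrt T/4)^2\ge T/5$. By the two monotonicity conditions, $\phi(c)\ge\frac1{20}\min(1,4mc^2)$. Finally, $4m\ge d$.

(b) Use Theorem 2 with $k=\lfloor(\sqrt d-1)/2\rfloor\ge\sqrt d/5$. The guarantee gives

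$$\frac k4\le\sqrt{16k^2\phi(0)+4k\phi(1)}+A\le4k\sqrt{\phi(0)}+\frac k{16}+16\phi(1)+A.$$

If $\phi(0)<2^{-10}$, the first term on the right is at most $k/8$. Thus $A+16\phi(1)\ge k/16$. ∎

Every nonzero gradient in these constructions has norm at least $1/\sqrt2$. So the theorem also holds, with different constants, for the original weighting $L\|g_t\|\|w_t-u\|^2$ of [1].

## 4 AngleMinimax

We first describe a base algorithm for a known horizon $T$, with $B=1$ and $g_t\in\mathbb B$. Fix a $1/T$-net $U\subset W$ with $|U|\le(2T+1)^d$, so that $\ln|U|\le d\Lambda$. For a sufficiently large absolute constant $K$, define

$$\Gamma_1(u)=K\ln(2d)\,\Lambda\sqrt{V_T(u)+d\Lambda},\qquad\Gamma_2(u)=K\sqrt{\Lambda\,(S_T(u)+\Lambda)}.$$

Write $z_t=(w_t,g_t)$ and define continuous functions by backward induction:

$$\Phi_T(z_1,\dots,z_T)=\max_{u\in U}\big[R_T(u)-\min\{\Gamma_1(u),\Gamma_2(u)\}\big],$$

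$$\Phi_{t-1}(z_1,\dots,z_{t-1})=\min_{w\in W}\max_{g\in\mathbb B}\Phi_t\big(z_1,\dots,z_{t-1},(w,g)\big).\tag{4}$$

In round $t$, the base algorithm plays a minimizer in (4). Standard restarts remove the need to know $T$ and $L$.

> **Algorithm 1: AngleMinimax**
>
> Initialize $H=0$. For $t=1,2,\dots$:
>
> 1. If $t$ is a power of two, set $n=t$ and start a new base algorithm on $W/B$ with horizon $n$.
> 2. Play $B$ times the base algorithm's prediction and receive $g_t$.
> 3. If $\|g_t\|>H$, set $H=2\|g_t\|$ and restart the base algorithm with horizon $n$. Otherwise pass it $g_t/H$, with $0/0=0$.

### 4.1 Regret Analysis

The analysis has four steps, carried out in Appendix B.

1. We bound $\Phi_0$ by the expectation of $\Phi_T$ under a random process in which no comparator has positive expected regret.
2. We build small families of estimates for $r_t(u)$ whose errors are proportional to $q_t(u)$.
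3. We chain these estimates to bound sums with random signs by $\tilde O(\sqrt{V_T+1})$.
4. We symmetrize the process from step 1. This adds $\tilde O(d)$ to $V_T$, which is the cost that Theorem 2 shows to be necessary.

**Theorem 5.** *Let $W\subset\mathbb R^d$ be compact and convex with diameter $B$. For every $T$, every gradient sequence and every $u\in W$, with $L=\max_{t\le T}\|g_t\|$, AngleMinimax satisfies both*

$$R_T(u)\le C\ln(2d)\,\Lambda^{3/2}\Big(\sqrt{V_T(u)}+\Lambda\sqrt d\,LB\Big),\tag{5}$$

$$R_T(u)\le C\Lambda\Big(\sqrt{S_T(u)}+\Lambda LB\Big).\tag{6}$$

Together with Theorem 4, this lets one algorithm compete with every angle weight.

**Corollary 6.** *Let $T\ge d\ge9$, and suppose some algorithm has guarantee $(\phi,A)$ with $A\le\sqrt T/4$. Then on $W=\mathbb B$ with $g_t\in\mathbb B$, AngleMinimax satisfies, for all $u\in\mathbb B$,*

$$R_T(u)\le\tilde O\Big(\sqrt{\textstyle\sum_tD_t(u)^2\phi(c_t(u))}+A+\phi(1)\Big).$$

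*Proof.* If $\phi(0)\ge2^{-10}$, then $S_T\le2^{10}\sum_tD_t^2\phi(c_t)$ and $1\le2^{10}\phi(1)$, so (6) suffices. Otherwise, Theorem 4 gives $V_T\le20\sum_tD_t^2\phi(c_t)$ and $\sqrt d\le80(A+16\phi(1))$, so (5) suffices. ∎

A weight that refines (1) has $\phi(1)=\tilde O(1)$. Among such guarantees, (1) and (3) are therefore the only minimal ones, up to logarithms.

## 5 Polylogarithmic Regret in Stochastic Problems

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $g_t$. Acute convexity in expectation [1] requires

$$\mathbb E_t[r_t(w^\star)]\ge\alpha\,\mathbb E_t\big[\|g_t\|\big]\,\|w_t-w^\star\|^2.\tag{7}$$

Every gradient counts on the right-hand side, even one that causes no regret. Theorem 5 allows a weaker condition.

**Definition 7.** For $\beta>0$, the gradients are *$\beta$-weakly acute* at a fixed $w^\star\in W$ if $\mathbb E_t[q_t(w^\star)^2]\le\beta\,\mathbb E_t[r_t(w^\star)]$ for all $t$.

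Condition (7) implies this with $\beta=L/\alpha$. The Bernstein condition $\mathbb E_t[r_t^2]\le b\,\mathbb E_t[r_t]$ implies it with $\beta=db$. The condition may hold for a different reason in each round.

**Theorem 8.** *If the gradients are $\beta$-weakly acute at $w^\star$ and $\|g_t\|\le L$ almost surely, then AngleMinimax has*

$$\mathbb E[\mathrm{Reg}_T(w^\star)]\le\tilde O\big(\beta+\sqrt d\,LB\big).$$

*Proof.* We use the self-bounding argument of [1, 3]. Put $x=\mathbb E[R_T(w^\star)]$, so that $0\le\mathbb E[V_T(w^\star)]\le\beta x$. Let $M=C\ln(2d)\Lambda^{3/2}$. By (5) and Jensen's inequality,

$$x\le M\sqrt{\beta x}+M\Lambda\sqrt d\,LB\le\frac x2+\frac{M^2\beta}2+M\Lambda\sqrt d\,LB.$$

Rearranging proves the claim. ∎

## 6 Examples with Hidden Types of Rounds

Call a convex loss *consistent* if $w^\star$ minimizes it over $W$. Examples include hinge losses on points that $w^\star$ classifies with margin, and penalties for constraints that $w^\star$ satisfies. Inserting such losses into an acutely convex stream leaves the optimum unchanged, but can destroy (7).

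**Proposition 9.** *Suppose $\|g_t\|\le L$, and that before each round an adversary secretly chooses whether the round satisfies (7) or has a consistent loss. Then AngleMinimax has*

$$\mathbb E[\mathrm{Reg}_T(w^\star)]\le\tilde O\big(L/\alpha+\sqrt d\,LB\big).$$

*Conversely, let $W=\mathbb B$, $L=1$, $0<\alpha\le1/4$ and $T\ge\max(d,\alpha^{-2})$. Every algorithm has expected regret at least $\max\{1/(24\alpha),\sqrt d\}$ on some such problem.*

*Proof.* A consistent round has $r_t(w^\star)\ge0$, so $q_t^2\le\sqrt d\,D_tr_t\le\sqrt d\,LB\,r_t$. Theorem 8 therefore applies with $\beta=\max(L/\alpha,\sqrt d\,LB)$.

Both parts of the converse are standard constructions. First draw $w^\star$ uniformly from $\{\pm d^{-1/2}\}^d$. Use the consistent losses $\ell_t(w)=|e_t\cdot(w-w^\star)|$ for $t\le d$, and zero afterwards. Each of the first $d$ rounds costs at least $d^{-1/2}$ in expectation.

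Next draw $w^\star$ uniformly from $\{\pm e_1\}$ and set $p=2\alpha$. Let $\ell_t(w)=\|w-y_t\|$, where the $y_t$ are independent given $w^\star$, equal to $w^\star$ with probability $(1+p)/2$ and to $-w^\star$ otherwise. By the triangle inequality, the expected loss satisfies

$$\ell(w)-\ell(w^\star)\ge p\|w-w^\star\|\ge\alpha\|w-w^\star\|^2.$$

Hence (7) holds. The two possible laws of $y_t$ have KL divergence $p\ln\frac{1+p}{1-p}\le3p^2$. For $t-1\le1/(6p^2)$, Pinsker's inequality bounds the total variation distance between the two laws of $w_t$ by $1/2$.

Since $\|w-e_1\|+\|w+e_1\|\ge2$, these rounds have $\mathbb E\|w_t-w^\star\|\ge1/2$. They contribute at least $1/(12p)=1/(24\alpha)$ in total. Later rounds have nonnegative expected regret. ∎

For this problem, the same argument applied to (2) gives $\tilde O(dL/\alpha+dLB)$. Proposition 9 removes the factor $d$ from the first term.

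Our second example needs no stochastic assumption.

**Proposition 10.** *Suppose all losses are convex and differentiable, with gradient norms at most $L$ on $W$, and all but $k$ of them are $a$-exp-concave. Then for every $u\in W$, AngleMinimax has*

$$\mathrm{Reg}_T(u)\le\tilde O\big(d/a+dLB+LB\sqrt k\big).$$

*Proof.* Let $Q$ be the sum of $r_t(u)^2$ over the exp-concave rounds, and take $\kappa$ from Lemma 12 in Appendix A. Then $\mathrm{Reg}_T(u)\le R_T(u)-\kappa Q$ and $V_T(u)\le dQ+kL^2B^2$. Apply (5), and use $M\sqrt{dQ}-\kappa Q\le M^2d/(4\kappa)$ with $M$ as above. ∎

With gradient feedback alone, Kamijima and Ito [10] obtain the contamination term $LB\sqrt{kd\log T}$, and they prove a lower bound of order $LB\sqrt k$. Their matching algorithm must be told the type of each past round. Proposition 10 closes this gap up to logarithms without that information.

## 7 Conclusions and Open Problems

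Within the class of angle weights, a refinement of (1) that stays dimension-free can gain only constants and logarithms. At an additive cost of order $\sqrt d\,LB$, each round can be discounted by $\min(1,d\cos^2\theta)$, and no further.

Three questions remain. First, we do not know whether (3) can be attained in polynomial time. Second, our logarithmic factors are larger than the best known ones for (1) and (2), and we have not determined the optimal powers for (3). Third, Theorem 2 is adversarial, so we do not know whether Theorem 8 needs its $\sqrt d$ term when $\beta$ is much smaller than $\sqrt d\,LB$.

## A Results from the Literature

**Theorem 11** (Kakutani [12]). *Let $Z$ be a nonempty compact convex subset of a Euclidean space. If a set-valued map $F$ from $Z$ to $Z$ has a closed graph and nonempty convex values, then $z\in F(z)$ for some $z\in Z$.*

**Lemma 12** ([13, Lemma 3]). *Let $\ell$ be $a$-exp-concave and differentiable, with $\|\nabla\ell\|\le L$ on $W$. Put $\kappa=\frac14\min\{a,1/(4LB)\}$. For $w,u\in W$ and $r=\nabla\ell(w)\cdot(w-u)$, we have $\ell(w)-\ell(u)\le r-\kappa r^2$.*

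Given a filtration $(\mathcal G_t)$, *fair signs* are variables $\epsilon_t$ that are uniform on $\{\pm1\}$, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. A sequence is *predictable* if its $t$-th term is $\mathcal G_{t-1}$-measurable.

**Lemma 13** (method of mixtures [14]). *Let $\epsilon_t$ be fair signs and let $a_t$ be predictable. Put $X=\sum_{t\le T}\epsilon_ta_t$ and $Q=\sum_{t\le T}a_t^2$. With probability at least $1-p$,*

$$X^2\le(1+Q)\ln\big((1+Q)/p^2\big).$$

*Proof.* Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E\exp(\xi X-\xi^2Q/2)\le1$ for every real $\xi$. Averaging over a standard Gaussian $\xi$ gives

$$\mathbb E\Big[(1+Q)^{-1/2}\exp\frac{X^2}{2(1+Q)}\Big]\le1.$$

Now apply Markov's inequality. ∎

## B Proof of Theorem 5

Until Section B.5, we fix the horizon $T$ and assume $B=1$ and $g_t\in\mathbb B$. In particular, $|r_t|\le q_t\le D_t\le1$.

### B.1 Reduction to Balanced Processes

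A *balanced process* assigns to each history $g_1,\dots,g_{t-1}$ a point $w_t\in W$ and a finitely supported law $P_t$ on $\mathbb B$, from which $g_t$ is drawn. We require

$$\mathbb E_{g\sim P_t}[g]\cdot(w_t-u)\le0\quad\text{for all }u\in W.\tag{8}$$

The link between regret bounds and martingale inequalities is developed in [15]. Our payoff is not convex in the predictions, so we use a fixed point, as in defensive forecasting [16].

**Lemma 14.** *The base algorithm ensures $\Phi_T\le\Phi_0$ on every sequence. Moreover, $\Phi_0\le\mathbb E[\Phi_T]$ for some balanced process.*

*Proof.* The first claim follows from (4) by induction.

For the second, fix a history $z_1,\dots,z_{t-1}$. Let $\mathcal M(w)$ be the set of maximizers over $g\in\mathbb B$ of $\Phi_t(z_1,\dots,z_{t-1},(w,g))$. By continuity and compactness, $\mathcal M$ has nonempty values and a closed graph. Carathéodory's theorem and compactness give the same properties for $\operatorname{conv}\mathcal M$.

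Apply Theorem 11 on $W\times\mathbb B$ to the map

$$(w,\bar g)\longmapsto\Big(\operatorname*{argmin}_{v\in W}\ \bar g\cdot v\Big)\times\operatorname{conv}\mathcal M(w).$$

At a fixed point $(w_t,\bar g)$, the vector $\bar g$ is the mean of a finitely supported law $P_t$ on $\mathcal M(w_t)$, and (8) holds. Also,

$$\Phi_{t-1}\le\max_g\Phi_t(\dots,(w_t,g))=\mathbb E_{g\sim P_t}\Phi_t(\dots,(w_t,g)).$$

Make this choice at each of the finitely many reachable histories, and iterate the inequality. ∎

### B.2 Estimates with Relative Error

An *estimator* $h$ assigns a real number $h_t$ to each sequence $z_1,\dots,z_t$. We describe estimators by the rounds in which they update, following [17].

**Lemma 15.** *For $d^{-1/2}\le\delta\le1$, there is a set $\mathcal H(\delta)$ of estimators with $\ln|\mathcal H(\delta)|\le C\Lambda^2/\delta^2$ and the following property. For every $z_1,\dots,z_T$ and every $u\in W$, some $h\in\mathcal H(\delta)$ satisfies*

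$$|h_t-r_t(u)|\le\delta\big(q_t(u)+1/T\big)\quad\text{for all }t\le T.$$

*Proof.* Put $\gamma=\delta/4$. An estimator keeps a center $v\in\mathbb R^d$ and a radius $\rho$. Initially $v$ is a fixed point of $W$ and $\rho=1$. The estimator is specified by a list of instructions. Each instruction names a round $t$ and one of three operations:

- *Recenter:* replace $(v,\rho)$ by $(w_t,\rho/2)$.
- *Step, with either sign:* replace $v$ by $v\pm\gamma\rho\,g_t/\|g_t\|$. Do nothing if $g_t=0$.

In round $t$, the estimator executes that round's instructions in order. It then outputs the point $h_t$ nearest to zero in the interval

$$I_t=\big[g_t\cdot(w_t-v)-\gamma\rho\|g_t\|,\ \ g_t\cdot(w_t-v)+\gamma\rho\|g_t\|\big].$$

Given the sequence and $u$, we build a list as follows. In round $t$, first recenter for as long as $\rho>1/T$ and $\|w_t-u\|\le\rho/2$. Then, for as long as $|g_t\cdot(v-u)|>\gamma\rho\|g_t\|$, step with the sign opposite to that of $g_t\cdot(v-u)$.

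Initially, and after each recentering, $\|v-u\|\le\rho$. Each step decreases $\|v-u\|^2$ by more than $\gamma^2\rho^2$. So there are at most $\gamma^{-2}$ steps for each value of $\rho$. There are also at most $\lceil\log_2T\rceil$ recenterings.

The list therefore has length at most $n=\lceil C\Lambda/\delta^2\rceil$. Let $\mathcal H(\delta)$ consist of the estimators given by all lists of length at most $n$. There are at most $(3T+1)^n$ of them.

For the list just built, the stopping rules ensure that $r_t(u)\in I_t$ and $\rho\le\max\{2\|w_t-u\|,1/T\}$. Hence

$$|h_t-r_t(u)|\le2\gamma\rho\|g_t\|\le\delta\big(D_t(u)+1/T\big).$$

Since $h_t$ lies between $0$ and $r_t(u)$, we also have

$$|h_t-r_t(u)|\le|r_t(u)|\le\delta\sqrt d\,|r_t(u)|.$$

Together these two inequalities prove the lemma. ∎

### B.3 Sums with Random Signs

This section and the next adapt sequential chaining and symmetrization [18].

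**Lemma 16.** *Let $\epsilon_t$ be fair signs and let $(w_t,g_t)\in W\times\mathbb B$ be predictable. With probability at least $1-1/T$, every $u\in U$ satisfies*

$$\sum_t\epsilon_tr_t(u)\le C\ln(2d)\,\Lambda\sqrt{V_T(u)+1}.$$

*Proof.* Let $J$ be the least integer with $2^J>\sqrt d$. Define

- $\mathcal H_0=\{0\}$;
- $\mathcal H_j=\mathcal H(2^{-j})$ for $0<j<J$;
- $\mathcal H_J=\{(r_t(u))_t:u\in U\}$.

Then $\ln|\mathcal H_j|\le C4^j\Lambda^2$ for every $j$. For $j=J$, this uses $\ln|U|\le d\Lambda\le4^J\Lambda$.

For $1\le j\le J$ and each pair $(h,h')\in\mathcal H_j\times\mathcal H_{j-1}$, the sequence $a_t=2^j(h_t-h'_t)$ is predictable. Apply Lemma 13 to it with

$$p=\frac{2^{-j}}{T\,|\mathcal H_j||\mathcal H_{j-1}|}.$$

With probability at least $1-1/T$, all these inequalities hold. Fix such an outcome and any $u\in U$.

Choose $h^j\in\mathcal H_j$ with $|h^j_t-r_t(u)|\le2^{-j}(q_t(u)+1/T)$ for all $t$, taking $h^J_t=r_t(u)$. This is possible by Lemma 15, and for $j=0$ because $|r_t|\le q_t$. For the pair $(h^j,h^{j-1})$ we have $|a_t|\le3(q_t(u)+1/T)$, so

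$$1+Q\le19\big(V_T(u)+1\big)\le38T.$$

It follows that $\ln((1+Q)/p^2)\le C4^j\Lambda^2$. Lemma 13 now gives

$$\sum_t\epsilon_t\big(h^j_t-h^{j-1}_t\big)\le C\Lambda\sqrt{V_T(u)+1}.$$

Sum over the $J\le C\ln(2d)$ levels. ∎

### B.4 The Value of the Game

**Lemma 17.** *If the absolute constant $K$ is large enough, every balanced process has $\mathbb E[\Phi_T]\le7$.*

*Proof.* Let $X_i=\max_{u\in U}(R_T(u)-\Gamma_i(u))_+$, so that $\Phi_T\le X_1+X_2$.

**Bounding $X_1$.** Generate the process as follows. In round $t$, draw $g_t^+$ and $g_t^-$ independently from $P_t$, and then draw a fair sign $\epsilon_t$. Put $g_t=g_t^{\epsilon_t}$ and $g'_t=g_t^{-\epsilon_t}$. Only $g_t$ affects later choices of $w_s$ and $P_s$. A prime or a superscript $\pm$ on any quantity means that it is computed from the corresponding gradients, with the same points $w_t$.

Conditionally on $g_1,\dots,g_T$, the vector $g'_t$ has law $P_t$. By (8), the conditional expectation of $R'_T(u)$ is nonpositive. Jensen's inequality gives

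$$\mathbb E X_1\le\mathbb E\max_{u\in U}\big(R_T(u)-R'_T(u)-\Gamma_1(u)\big)_+.\tag{9}$$

We have the identities

$$R_T-R'_T=\sum_t\epsilon_tr_t^++\sum_t(-\epsilon_t)r_t^-,\qquad V_T^++V_T^-=V_T+V'_T.$$

Let $\mathcal G_{t-1}$ contain everything drawn before $\epsilon_t$. Then both sequences $(w_t,g_t^\pm)$ are predictable. Two applications of Lemma 16 show that, with probability at least $1-2/T$,

$$R_T(u)-R'_T(u)\le C\ln(2d)\,\Lambda\sqrt{V_T(u)+V'_T(u)+2}\quad\text{for all }u\in U.\tag{10}$$

To eliminate $V'_T$, fix $u$ and put $x=(q_t^+)^2$ and $y=(q_t^-)^2$, both in $[0,1]$. Round $t$ adds $\epsilon_t(y-x)$ to $V'_T-V_T$, and adds $x+y$ to $V_T+V'_T$. Since

$$\cosh(y-x)\le e^{(y-x)^2/2}\le e^{(x+y)/2},$$

we obtain $\mathbb E\exp((V'_T-3V_T)/2)\le1$. By Markov's inequality and a union bound, with probability at least $1-1/T$,

$$V'_T(u)\le3V_T(u)+2\ln(T|U|)\le3V_T(u)+4d\Lambda\quad\text{for all }u\in U.\tag{11}$$

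For large $K$, the maximum in (9) vanishes when (10) and (11) hold. It is always at most $2T$. Therefore $\mathbb EX_1\le6$.

**Bounding $X_2$.** Here the convex surrogates of [2, 5] suffice. For $\eta=1/(2i)$ with $i\in\{1,\dots,T\}$, let

$$s_t(v)=-r_t(v)+\eta D_t(v)^2,\qquad\lambda_t=2\eta\Big(1+\sum_{\tau\le t}\|g_\tau\|^2\Big).$$

On $W$, the function $s_t$ is $(\lambda_t-\lambda_{t-1})$-strongly convex, with gradient norm at most $2\|g_t\|$. Starting from a fixed $v_1\in W$, let $v_{t+1}$ be the projection of $v_t-\nabla s_t(v_t)/\lambda_t$ onto $W$. The usual gradient descent inequality gives

$$s_t(v_t)-s_t(u)\le\frac{\lambda_{t-1}}2\|v_t-u\|^2-\frac{\lambda_t}2\|v_{t+1}-u\|^2+\frac{2\|g_t\|^2}{\lambda_t}.$$

Summing over $t$ yields

$$\sum_t\big(s_t(v_t)-s_t(u)\big)\le\eta+\frac{\ln(1+T)}\eta\le\frac{2\Lambda}\eta.$$

Next put $x=\eta r_t(v_t)\ge-1/2$. Then $e^{-\eta s_t(v_t)}\le e^{x-x^2}\le1+x$. Since $v_t$ depends only on earlier rounds, (8) shows that $1+x$ has conditional mean at most one. Thus $-\sum_ts_t(v_t)\le2\Lambda/\eta$ with probability at least $1-T^{-2}$.

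By a union bound over $i$, with probability at least $1-1/T$,

$$R_T(u)\le\frac{S_T(u)}{2i}+8i\Lambda\quad\text{for all }u\in W\text{ and }1\le i\le T.$$

Taking $i=\max\{1,\lceil\sqrt{S_T(u)/\Lambda}\,\rceil\}\le T$ gives $R_T(u)\le\Gamma_2(u)$ for $K\ge17$. Since $X_2\le T$ always, $\mathbb EX_2\le1$. ∎

By Lemmas 14 and 17, the base algorithm ensures $R_T(u)\le\min\{\Gamma_1(u),\Gamma_2(u)\}+7$ for all $u\in U$.

Moving $u$ by at most $1/T$ changes $R_T$ and $\sqrt{S_T}$ by at most one. It changes $\sqrt{V_T}$ by at most $\sqrt d$, because each $q_t$ is $\sqrt d$-Lipschitz. So for every $u\in W$,

$$R_T(u)\le C\min\Big\{\ln(2d)\,\Lambda\sqrt{V_T(u)+d\Lambda},\ \sqrt{\Lambda(S_T(u)+\Lambda)}\Big\}.\tag{12}$$

Padding with zero gradients shows that (12) also holds for a run that is stopped early.

### B.5 Removing the Hyperparameters

Now consider Algorithm 1 with general $B$, stopped at any time $T$. We may assume $L>0$. The rounds fall into three groups.

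1. Rounds with $\|g_t\|>H$. Their gradient norms more than double each time, so they contribute at most $2LB$.
2. Other rounds with $H\le L/T$. They contribute at most $LB$.
3. All remaining rounds, in which $L/T<H\le2L$.

In the third group, $H$ and $n$ are nondecreasing and each takes $O(\Lambda)$ values. These rounds therefore form $m\le C\Lambda$ runs of the base algorithm, each with horizon at most $T$.

Apply (12) to each run. Undoing the normalization multiplies $R$, $\sqrt V$ and $\sqrt S$ by $HB\le2LB$. By Cauchy–Schwarz, the total contribution of these runs is at most

$$C\min\Big\{\ln(2d)\,\Lambda\sqrt{mV_T(u)+m^2d\Lambda L^2B^2},\ \sqrt{\Lambda\big(mS_T(u)+m^2\Lambda L^2B^2\big)}\Big\}.$$

Substituting $m\le C\Lambda$ and adding $3LB$ proves (5) and (6). ∎
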